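# Stochastic Gradient Descent in Continuous Time: The Large Learning Rate Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent in continuous time (SGDCT) estimates the drift of a diffusion from one observed path. For models that are affine in the parameter it has no step-size restriction, so one may ask how fast it forgets its initial condition as the learning rate magnitude $C_\alpha$ tends to infinity. We show that the Hurst index $H$ of the noise decides the answer. For $H>1/2$ the algorithm stops forgetting. For Brownian noise the forgetting saturates, and no learning rate, even a data-dependent one, makes it faster than exponential in mean square. For $H<1/2$ the forgetting rates split into groups of orders $C_\alpha,\ C_\alpha^{1-2H},\ C_\alpha^{(1-2H)^2},\dots$, with constants given by an explicit recursion. These results hold on finite horizons in every dimension. For scalar periodic models with $H<1/2$ we also obtain the exact asymptotics of all Lyapunov exponents.

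## 1 Introduction

Sirignano and Spiliopoulos introduced SGDCT in [16] and proved a central limit theorem for it in [17]. Two remarks in Section 6 of [17] prompt this paper. The first is that averaged descent forgets its starting point like $t^{-CC_\alpha}$, where $C$ is the convexity constant, so $C_\alpha$ should be large enough. The second is that fractional Brownian noise might permit faster convergence. We ask how much forgetting the algorithm itself can gain from a large $C_\alpha$. The answer ties the two remarks together.

Let the data $X_t\in\mathbb R^m$ satisfy
$$dX_t=f^*(X_t)\,dt+\sigma\,dB_t,\tag{1.1}$$
where $B$ is a standard fractional Brownian motion with Hurst index $H\in(0,1)$. The setting of [17] is $H=1/2$. We fit the affine model $f(x,\theta)=f_0(x)+\varphi(x)^\top\theta$, with $\theta\in\mathbb R^k$ and $\varphi(x)\in\mathbb R^{k\times m}$. The SGDCT update with learning rate $\alpha_t$ is
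$$d\theta_t=\alpha_t\,\varphi(X_t)(\sigma\sigma^\top)^{-1}\big(dX_t-f(X_t,\theta_t)\,dt\big).\tag{1.2}$$
Two runs on the same data satisfy $\theta_t-\theta_t'=\Phi_{t,0}(\theta_0-\theta_0')$, where
$$\partial_t\Phi_{t,s}=-\alpha_tM(X_t)\Phi_{t,s},\qquad\Phi_{s,s}=I,\qquad M=\varphi(\sigma\sigma^\top)^{-1}\varphi^\top.\tag{1.3}$$
When $H\ne1/2$, the $dX$ integral in (1.2) needs an interpretation or a regularization. It does not contain $\theta$, so (1.3) is the same for every choice.

The singular values of $\Phi_{T,0}$ measure how much of the initial condition survives at time $T$. If $M$ is replaced by a positive definite average, their logarithms are all proportional to $C_\alpha$. But $M(x)$ has rank at most $m$. When $k>m$, the algorithm can act on the remaining directions only because the data move.

### 1.1 Contributions of this paper

Take, for illustration, scalar data and a polynomial model of degree $k-1\ge1$. Write the singular values of $\Phi_{T,0}$ as $e^{-\Lambda_1}\le\dots\le e^{-\Lambda_k}$. Almost surely, as $C_\alpha\to\infty$:

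- If $H>1/2$, then $\Lambda_2,\dots,\Lambda_k$ tend to zero.
- If $H=1/2$, they tend to finite positive limits.
- If $H<1/2$, there are explicit positive functions $\mu_j$ such that
$$\Lambda_j\sim C_\alpha^{(1-2H)^{j-1}}\int_0^T\mu_j(t)\,dt,\qquad j=1,\dots,k.\tag{1.4}$$

Our main result is (1.4). Theorem 2.4 proves it in every dimension, and Theorem 2.6 gives its counterpart for Lyapunov exponents. Theorems 2.7 and 2.8 treat $H\ge1/2$.

Three difficulties arise. First, the damping of each group of directions is a second-order effect of the damping of the previous group. It has to be extracted repeatedly, each time from an equation that holds only approximately. We use a different weighted norm at each level.

Second, the faster directions act as a moving constraint along a path whose Lévy area may diverge. A dyadic argument shows that the constraint is negligible next to the damping.

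Third, over an infinite horizon a rare stretch of data could turn a slow direction into a fast one. We control this with an anti-concentration estimate.

### 1.2 Literature Review

The results of [16, 17], and the quantitative central limit theorem of Bourguin, Dhama and Spiliopoulos [4], fix $C_\alpha$ and let $t\to\infty$. The learning rate is then eventually small and averaging applies.

In adaptive control, (1.3) is called a degenerate gradient flow. Bounds on its decay go back to Sondhi and Mitra [18] and Anderson [1]. Under persistent excitation, the guaranteed rate is of order $1/C_\alpha$ for large $C_\alpha$. Chitour, Mason and Prandi [6] proved that this order is optimal in the worst case. We determine the behavior for the signals that (1.1) actually produces.

For coefficients that are smooth in time, the limit $C_\alpha\to\infty$ is covered by the adiabatic theorem of Avron, Fraas, Graf and Grech [2]. It gives parallel transport in $\ker M$, with losses of order $1/C_\alpha$. Our statement for $H>1/2$ is a simple Hölder version of this. The Brownian limit is a damped stochastic parallel transport along a subbundle; see [7] for the underlying geometry.

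Physicists know that stronger damping can either suppress or accelerate noise-induced decay. These are the Zeno and anti-Zeno effects. The perturbative two-level formula of Kofman, Kurizki and Opatrný [11], applied to a power-law spectrum, suggests the first step $C_\alpha\mapsto C_\alpha^{1-2H}$. We know of no earlier appearance of the iterated exponents in (1.4).

Our dyadic argument borrows the idea of the non-commutative sewing lemma [8]. The use of invariant cones for products of matrices is standard.

### 1.3 Organization of Paper

Section 2 states the conditions and results. Section 3 proves the finite-horizon theorem for $H<1/2$, and Section 4 passes to Lyapunov exponents. Section 5 treats $H\ge1/2$. Section 6 gives examples and interpretation, and Section 7 concludes. Appendix A contains a geometric estimate and a Gaussian estimate.

## 2 Main Results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

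**Condition 2.1.** The matrix $\sigma$ is invertible, $f^*$ is locally bounded, and $X$ is a continuous solution of (1.1). If $H=1/2$, then $X$ is adapted to a filtration in which $B$ is a Brownian motion.

Let $V_j(x)\subseteq\mathbb R^k$ be the span of the columns of $\varphi(x)$ and of its partial derivatives of order at most $j-1$. Put $V_0=\{0\}$.

**Condition 2.2.** The function $\varphi$ is smooth, $k_j=\dim V_j(x)$ does not depend on $x$, and $0=k_0<k_1<\dots<k_r=k$ for some $r\ge2$.

The model consisting of all polynomial vector fields of degree at most $n\ge1$ satisfies this condition with $r=n+1$. For $m=1$, it says that $k\ge2$ and the Wronskian of $\varphi$ never vanishes.

**Condition 2.3.** The learning rate is $\alpha_t=C_\alpha\psi(t)$, where $\psi$ is a fixed positive Lipschitz function.

The schedule of [17] is $\psi(t)=1/(C_0+t)$.

Let $\Pi_j(x)$ be the orthogonal projection onto $V_j(x)\cap V_{j-1}(x)^\perp$. Its rank is $n_j=k_j-k_{j-1}$. Set
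$$P_j=\sum_{a\ge j}\Pi_a,\qquad Q_j=I-P_j,\qquad N_{j,\nu}=\Pi_j(\partial_\nu\Pi_j)\Pi_{j+1},$$
where $\partial_\nu$ differentiates along the $\nu$-th column of $\sigma$. Define
$$D_1=M,\qquad D_{j+1}=c_H\sum_{\nu=1}^mN_{j,\nu}^\top D_j^{\,1-2H}N_{j,\nu},\qquad c_H=H\,\Gamma(2H).\tag{2.1}$$
By Lemma A.1, $D_j$ is positive definite on the range of $\Pi_j$ and vanishes on its complement. Functions of $D_j$ are taken on that range. For $H<1/2$, put
$$\beta_j=(1-2H)^{j-1},\qquad A_j(t)=\psi(t)^{\beta_j}D_j(X_t),$$
and let $\mu_{j,1}(t)\le\dots\le\mu_{j,n_j}(t)$ be the positive eigenvalues of $A_j(t)$.

Fix $T>0$ and write the singular values of $\Phi_{T,0}$ as $e^{-\Lambda}$. The $n_1$ largest values of $\Lambda$ form group 1, the next $n_2$ form group 2, and so on. Label group $j$ as $\Lambda_{j,1}\le\dots\le\Lambda_{j,n_j}$. In particular, $\Lambda_{r,1}=-\log\|\Phi_{T,0}\|$.

**Theorem 2.4.** *Assume Conditions 2.1–2.3 and $H<1/2$. Almost surely, the following hold for $j=1,\dots,r$ as $C_\alpha\to\infty$.*

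1. *$C_\alpha^{-\beta_j}\sum_i\Lambda_{j,i}\to\int_0^T\operatorname{tr}A_j(t)\,dt$.*
2. *Every limit point of $C_\alpha^{-\beta_j}\Lambda_{j,i}$ lies between $\int_0^T\mu_{j,1}\,dt>0$ and $\int_0^T\mu_{j,n_j}\,dt$.*
3. *If the number of distinct eigenvalues of $A_j(t)$ is constant on $[0,T]$, then $C_\alpha^{-\beta_j}\Lambda_{j,i}\to\int_0^T\mu_{j,i}\,dt$ for every $i$. This always applies when $m=1$.*

The next result lets $T\to\infty$ first. It requires stationary data; see [9] for stationary solutions of equations driven by fractional noise.

**Condition 2.5.** We have $m=1$ and $\alpha_t\equiv C_\alpha$. The function $f^*$ is Lipschitz, $\varphi$ is real analytic, and both are $2\pi$-periodic. The noise $B$ is the Mandelbrot–Van Ness integral [15] of a two-sided Brownian motion $\mathcal W$, and $(\mathcal W_t)_{t\ge0}$ is independent of $(X_0,(\mathcal W_t)_{t\le0})$. The process $X$ modulo $2\pi$ is stationary and ergodic, with marginal law $\pi$.

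By the subadditive ergodic theorem [12], the rates $\gamma_j(C_\alpha)=\lim_{T\to\infty}\Lambda_{j,1}/T$ then exist almost surely and in $L^1$, and are deterministic. They are the negatives of the Lyapunov exponents of (1.3).

**Theorem 2.6.** *Assume Conditions 2.1, 2.2 and 2.5 and $H<1/2$. Then*
$$\lim_{C_\alpha\to\infty}C_\alpha^{-\beta_j}\gamma_j(C_\alpha)=\int\operatorname{tr}D_j\,d\pi,\qquad j=1,\dots,k.$$

For $H\ge1/2$, a large learning rate gives only a bounded amount of forgetting outside group 1.

**Theorem 2.7.** *Assume Conditions 2.1–2.3. The following hold almost surely as $C_\alpha\to\infty$.*

1. *If $H>1/2$, then $\Lambda_{j,i}=O(C_\alpha^{1-2H'})$ for every $j\ge2$ and $H'\in(1/2,H)$.*
2. *If $H=1/2$, then $\Phi_{T,0}\to U_T$, where $U$ solves the Itô equation*
$$dU_t=d\big(P_2(X_t)\big)\,U_t,\qquad U_0=P_2(X_0).$$
*The matrix $U_T$ has exactly $k-k_1$ nonzero singular values. They are strictly less than one, and their product is $\exp\big(-\int_0^T\operatorname{tr}D_2(X_t)\,dt\big)$.*

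In the Brownian case the limitation extends to every learning rate.

**Theorem 2.8.** *Assume Conditions 2.1 and 2.2, with $H=1/2$ and $X_0$ deterministic. There is $K<\infty$ such that, for every nonnegative, progressively measurable, locally integrable process $\alpha$,*
$$\mathbb E|\Phi_{T,0}v|^2\ge e^{-KT}|v|^2\qquad\text{for all }T>0\text{ and }v\in\ker M(X_0).$$

In the proofs, $K$ and $c$ are positive constants that may change between occurrences and never depend on $C_\alpha$. We abbreviate $\Pi_j(X_t)$ to $\Pi_j(t)$, and likewise for $P_j$ and $Q_j$. We use repeatedly that fundamental solutions of the form (1.3) are contractions.

## 3 Theorem 2.4 – forgetting rates on a finite horizon

Let $L=\log C_\alpha$. A *dyadic interval* is one obtained from $[0,T]$ by repeated halving. For $\mu>0$ define
$$J^{\nu\nu'}_{s,t}(\mu)=\mu\int_s^t(B^\nu_u-B^\nu_t)\Big[B^{\nu'}_u-B^{\nu'}_s-\mu\int_s^ue^{-\mu(u-v)}(B^{\nu'}_v-B^{\nu'}_s)\,dv\Big]du.$$
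Call the path *regular* if, on every dyadic interval $[s,t]$ of length $h\ge C_\alpha^{-2}$,
$$\sup_{u,v\in[s,t]}|B_u-B_v|\le Lh^H,\tag{3.1}$$
$$\big|J^{\nu\nu'}_{s,t}(\mu)-\delta_{\nu\nu'}c_H\mu^{1-2H}h\big|\le L^2(\mu h)^{H-1/2}\mu^{1-2H}h\quad\text{for }h^{-1}\le\mu\le C_\alpha^2.\tag{3.2}$$
By Lemma A.2 and the Borel–Cantelli lemma, the path is almost surely regular for all large $C_\alpha$.

The rest of this section is deterministic. We assume that the path is regular and $C_\alpha$ is large. The constants, and the threshold for $C_\alpha$, depend on the path only through a ball containing it.

**Time scales.** Put
$$\lambda_j=C_\alpha^{\beta_j},\qquad\omega_j=\exp\big(L^{1/(j+1)}\big).$$
Every power of $L$ is $o(\omega_j)$, every power of $\omega_{j+1}$ is $o(\omega_j)$, and every power of $\omega_j$ is $o(C_\alpha)$.

Let $h_j$ be the dyadic length with $\omega_j/2<\lambda_jh_j\le\omega_j$, and let $h_0=C_\alpha^{-2}$. A *$j$-window* is a dyadic interval of length $h_j$. Set
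$$\epsilon_j=Lh_j^H,\qquad\rho_j=\lambda_{j+1}h_j=(\lambda_jh_j)^{1-2H}h_j^{2H}.$$
The oscillation of $X$ on a $j$-window is at most $K\epsilon_j$. Since $H<1/2$,
$$\epsilon_j,\ \ \epsilon_j/\epsilon_{j+1},\ \ \rho_j=O(C_\alpha^{-c}),\qquad\epsilon_j^2\le\omega_j^{-c}\rho_j.\tag{3.3}$$

**Weighted norms.** Let $W_j(t)=\sum_a\epsilon_j^{(a-j)^+}\Pi_a(t)$. In a $j$-window with left endpoint $s_0$, write $W=W_j(s_0)$ and define
$$\|G\|_j=\|W^{-1}GW^{-1}\|.$$
For $s,t$ in the window, Lemma A.1 gives $\|\Pi_a(t)\Pi_b(s)\|\le K\epsilon_j^{|a-b|}$. Hence $\|W_j(t)W_j(s)^{-1}\|\le K$. It follows that, up to constant factors,
$$\|G\|_j\asymp\max_{a,b}\ \epsilon_j^{-(a-j)^+-(b-j)^+}\|\Pi_a(t)G\Pi_b(s)\|.\tag{3.4}$$
Since $\|W\|\le1$, each of $\|G\|$, $\|WGW^{-1}\|$ and $\|W^{-1}GW\|$ is at most $\|G\|_j$. Also,
$$\|FG\|_j\le\|F\|_j\|WGW^{-1}\|,\qquad\|FG\|_j\le\|W^{-1}FW\|\,\|G\|_j.\tag{3.5}$$

**Effective equations.** Let $\Phi^j_{t,s}$ be the fundamental solution of $\dot Y=-\lambda_jA_j(t)Y$, and put
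$$S^j_{t,s}=P_j(t)\Phi^j_{t,s}P_j(s),\qquad R^j_{t,s}=\Phi_{t,s}-S^j_{t,s}.$$
The matrix $S^j$ removes the levels below $j$ and damps level $j$. The central estimate says that it describes the algorithm on the $j$-th time scale.

**Proposition 3.1.** *For $j=1,\dots,r$ and every dyadic interval $[s,t]$ with $h_{j-1}\le t-s\le h_j$, we have $\|R^j_{t,s}\|_j\le1/L$.*

Since $R^1=0$, the proposition follows by induction from the next three lemmas. Their proofs are in Section 3.1.

**Lemma 3.2.** *Let $[s,t]$ be a dyadic interval of length $\ell\ge h_0$ inside a $j$-window. Then:*

1. *$\|\Phi^j_{v,u}-e^{-\lambda_j(v-u)A_j(s)}\|\le K\omega_j\epsilon_j$ for $s\le u\le v\le t$.*
2. *Both $\|WS^j_{t,s}W^{-1}\|$ and $\|W^{-1}S^j_{t,s}W\|$ are at most $(1+K\epsilon_j)\min(K,e^{K\lambda_j\ell})$.*
3. *$\|S^j_{t,u}S^j_{u,s}-S^j_{t,s}\|_j\le K\omega_j^2L^2\ell^{2H}$ for $u\in[s,t]$.*

**Lemma 3.3.** *Suppose Proposition 3.1 holds at a level $j<r$. Then, for every $j$-window $[s,t]$,*
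$$\|Q_{j+1}(t)\Phi_{t,s}\|_{j+1}+\|\Phi_{t,s}Q_{j+1}(s)\|_{j+1}\le K\epsilon_j,\tag{3.6}$$
$$\|P_{j+1}(t)R^{j+1}_{t,s}P_{j+1}(s)\|_{j+1}\le\omega_j^{-c}\rho_j.\tag{3.7}$$

**Lemma 3.4.** *If (3.6) and (3.7) hold with $j-1$ in place of $j$, then Proposition 3.1 holds at level $j$.*

*Proof of Theorem 2.4.* Fix $j$. Let $\ell$ be the dyadic length with $\tau=\lambda_j\ell\in(1/2,1]$, and put $t_n=n\ell$. There are $O(\lambda_j)$ grid points. Proposition 3.1 and Lemma 3.2(1) give
$$\Phi_{t_{n+1},t_n}=E_n+O(1/L),\qquad E_n=P_j(t_n)e^{-\tau A_j(t_n)},\qquad E_{n+1}-E_n=O(1/L).\tag{3.8}$$
The matrix $E_n$ is symmetric. Its eigenvalues are $1$ with multiplicity $k-k_j$, the numbers $e^{-\tau\mu_{j,i}(t_n)}$, and $0$ with multiplicity $k_{j-1}$.

For $0\le p\le n_j$, let $d=k-k_j+p$ and $\Sigma_p=-\log\|\wedge^d\Phi_{T,0}\|$. Then $\Lambda_{j,p}=\Sigma_p-\Sigma_{p-1}$ for $p\ge1$. The top eigenvalue of $\wedge^dE_n$ is
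$$q_n=\exp\Big(-\tau\sum_{i\le p}\mu_{j,i}(t_n)\Big)\ge c.$$
Submultiplicativity and (3.8) yield
$$\lambda_j^{-1}\Sigma_p\ge\int_0^T\sum_{i\le p}\mu_{j,i}\,dt-K/L.\tag{3.9}$$

Call $p$ a *gap* if $p\in\{0,n_j\}$ or $\mu_{j,p}<\mu_{j,p+1}$ throughout $[0,T]$. At a gap, the other eigenvalues of $\wedge^dE_n$ are at most $(1-c)q_n$. Its top unit eigenvectors $e_n$ can therefore be signed so that $|e_{n+1}-e_n|\le K/L$.

Define the *slope* of $\xi$ at time $t_n$ as $|\xi-\langle\xi,e_n\rangle e_n|/|\langle\xi,e_n\rangle|$. If $\xi$ has slope $\varsigma\le1$, then by (3.8) the vector $\xi'=(\wedge^d\Phi_{t_{n+1},t_n})\xi$ satisfies
$$\operatorname{slope}(\xi')\le(1-c)\varsigma+K/L\le1,\qquad|\langle\xi',e_{n+1}\rangle|\ge(q_n-K/L)|\langle\xi,e_n\rangle|.\tag{3.10}$$
Iterating from $\xi=e_0$ shows that, at a gap, (3.9) is an equality up to $O(1/L)$.

The gaps $p=0$ and $p=n_j$ give part 1. Combining them with (3.9) for $p=1$ and $p=n_j-1$ gives part 2. In part 3, the eigenvalues between two consecutive gaps coincide identically. The argument for part 2, applied between those gaps, gives the claim. ∎

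### 3.1 Proof of Lemmas 3.2–3.4

*Proof of Lemma 3.2.* Drop the index $j$ from $\lambda,\epsilon,A,\Pi,P,Q$. Part 1 follows from Duhamel's formula, since $A(u)-A(s)=O(\epsilon)$ and both evolutions are contractions.

For part 2, note that $\|Q(u)\Pi_b(s_0)\|\le K\epsilon^{b-j+1}$ for $b\ge j$. Hence $Q(u)W^{-1}=Q(s_0)+O(\epsilon)$, and
$$WP(u)W^{-1}=P(s_0)+O(\epsilon).\tag{3.11}$$
By (3.4), $\|A(u)W^{-1}\|\le\|A(u)\|_j\le K$. Also $W\Pi(u)=\Pi(s_0)+O(\epsilon)$. Therefore
$$WA(u)W^{-1}=A(s_0)+\Pi(s_0)A(u)W^{-1}\big(I-\Pi(s_0)\big)+O(\epsilon).\tag{3.12}$$
This matrix is bounded, so $\|W\Phi^j_{v,u}W^{-1}\|\le e^{K\lambda(v-u)}$.

Without its remainder, (3.12) defines a triangular system. The component orthogonal to the range of $\Pi(s_0)$ is constant. The other component is damped at rate at least $c\lambda$ and forced at rate at most $K\lambda$. The fundamental solution of this system is thus bounded. By Gronwall's inequality, the remainder changes the bound by a factor at most $e^{K\omega_j\epsilon}\le2$. Hence $\|W\Phi^j_{v,u}W^{-1}\|\le K$.

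Together with (3.11), this proves the first bound in part 2. Transposition reverses time, and the same argument gives the second.

For part 3,
$$S^j_{t,u}S^j_{u,s}-S^j_{t,s}=-\big[P(t)\Phi^j_{t,u}Q(u)\big]\big[Q(u)\Phi^j_{u,s}P(s)\big].$$
The second factor satisfies
$$Q(u)\Phi^j_{u,s}P(s)W^{-1}=Q(u)P(s)W^{-1}-\lambda\int_s^uQ(u)\Pi(v)\,A(v)\Phi^j_{v,s}P(s)W^{-1}\,dv.$$
By Lemma A.1, the first term has norm at most $K\sum_{b\ge j}\epsilon^{j-b}(L\ell^H)^{b-j+1}\le KL\ell^H$. In the integral, $\|Q(u)\Pi(v)\|\le KL\ell^H$ and the remaining product is bounded. The total is at most $K\omega_jL\ell^H$. The first factor is handled by transposition. ∎

*Proof of Lemma 3.3.* Write $\lambda,\omega,\epsilon,\rho$ for the quantities of level $j$. A prime on $\Pi$, $P$ or $Q$ denotes level $j+1$.

We first prove (3.6). Let $[u,v]\subseteq[s,t]$ be dyadic of length at least $h_{j-1}$. The hypothesis and Lemma 3.2(2) give $\|W\Phi_{v,u}W^{-1}\|\le K$, so
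$$\|Q'(v)\Phi_{v,u}\Pi_b(u)\|\le K\epsilon^{b-j},\qquad b>j.\tag{3.13}$$
Divide $[s,t]$ into $n$ equal dyadic pieces $[u_i,u_{i+1}]$, with $L\le n<2L$. Their length exceeds $h_{j-1}$. The hypothesis and Lemma 3.2(1) give
$$\|Q'(u_{i+1})\Phi_{u_{i+1},u_i}Q'(u_i)\|\le e^{-c\omega/L}+K\omega\epsilon+1/L\le e^{-1}.$$
With (3.13), this implies
$$\|Q'(u_{i+1})\Phi_{u_{i+1},s}\|\le e^{-1}\|Q'(u_i)\Phi_{u_i,s}\|+K\epsilon.$$
Thus $\|Q'(t)\Phi_{t,s}\|\le e^{-L}+K\epsilon\le K\epsilon$. Insert this bound and (3.13) into (3.4) at level $j+1$. This bounds the first term in (3.6), and transposition bounds the second.

For (3.7), observe that
$$P'(t)R^{j+1}_{t,s}P'(s)=P'(t)\big[R^j_{t,s}+(\Phi^j_{t,s}-I)-(\Phi^{j+1}_{t,s}-I)\big]P'(s).$$
We estimate the blocks $\Pi_a(t)[\,\cdot\,]\Pi_b(s)$ with $a,b\ge j+1$. By (3.4), each must be divided by $\epsilon_{j+1}^{a+b-2j-2}$. The blocks of $R^j$ are $O(\epsilon^{a+b-2j})$. They contribute $O(\epsilon^2)$, which is acceptable by (3.3).

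For the other two terms use the exact identity
$$\Phi^i_{t,s}-I=-\lambda_i\int_s^tA_i(u)\,du+\lambda_i^2\int_s^t\!\!\int_s^uA_i(u)\Phi^i_{u,v}A_i(v)\,dv\,du.\tag{3.14}$$
By Lemma A.1, the $(a,b)$ block is $O(\omega^2\epsilon^{a+b-2j})$ for $i=j$, and $O(\rho\,\epsilon^{a+b-2j-2})$ for $i=j+1$. All blocks other than $(j+1,j+1)$ therefore contribute at most $K(\omega^2\epsilon^2+\rho)\,\epsilon/\epsilon_{j+1}$. This is again acceptable by (3.3).

It remains to show that the two $(j+1,j+1)$ blocks cancel to leading order. For $i=j+1$, identity (3.14) gives
$$\Pi'(t)(\Phi^{j+1}_{t,s}-I)\Pi'(s)=-\rho A_{j+1}(s)+O(\rho\epsilon+\rho^2).\tag{3.15}$$
For $i=j$, put $N_\nu=N_{j,\nu}(X_s)$. The drift moves $X$ by $O(h_j)=O(\epsilon^2)$ in the window. Taylor's formula and Lemma A.1 give
$$\Pi_j(u)\Pi'(s)=\sum_\nu N_\nu(B^\nu_u-B^\nu_s)+O(\epsilon^2),\qquad\Pi'(t)\Pi_j(u)=\sum_\nu N_\nu^\top(B^\nu_u-B^\nu_t)+O(\epsilon^2).$$
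Insert these expansions in (3.14), freeze $A_j$ at time $s$, and use Lemma 3.2(1). We obtain
$$\Pi'(t)(\Phi^j_{t,s}-I)\Pi'(s)=-\sum_{\nu,\nu'}N_\nu^\top J^{\nu\nu'}_{s,t}\big(\lambda A_j(s)\big)N_{\nu'}+O(\omega^3\epsilon^3),$$
where $J$ acts on the positive eigenvalues of $\lambda A_j(s)$. These lie in $[c\lambda,K\lambda]$, so (3.2) applies. By (2.1), the right side equals
$$-\rho A_{j+1}(s)+O\big(L^2\omega^{H-1/2}\rho+\omega^3\epsilon^3\big).$$
Subtracting (3.15) proves (3.7). ∎

*Proof of Lemma 3.4.* Fix a $j$-window, drop the index $j$ from $P,Q,R,S$, and put $h=h_{j-1}$. For dyadic $\ell\in[h,h_j]$, take maxima over the dyadic subintervals $[s,t]$ of length $\ell$:
$$x(\ell)=\max\|P(t)R_{t,s}P(s)\|_j,\qquad y(\ell)=\max\big(\|Q(t)\Phi_{t,s}\|_j\vee\|\Phi_{t,s}Q(s)\|_j\big).$$
Since $R=PRP+Q\Phi+P\Phi Q$, (3.11) gives $\|R_{t,s}\|_j\le x+3y$.

If $u$ is the midpoint of $[s,t]$, then
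$$R_{t,s}=S_{t,u}R_{u,s}+R_{t,u}S_{u,s}+R_{t,u}R_{u,s}+(S_{t,u}S_{u,s}-S_{t,s}),$$
$$Q(t)\Phi_{t,s}=Q(t)\Phi_{t,u}(S_{u,s}+R_{u,s}),$$
and there is a similar identity for $\Phi_{t,s}Q(s)$. After multiplication by $P(t)$ and $P(s)$, the first two terms of $R_{t,s}$ involve only the part $PRP$.

Suppose $x(\ell)+3y(\ell)\le1/L$. Then $(x+3y)^2\le2x/L+18y^2$. Lemma 3.2 and (3.5) give
$$y(2\ell)\le\kappa(\ell)y(\ell),\qquad\frac{x(2\ell)}{2\ell}\le\kappa(\ell)\frac{x(\ell)}\ell+\frac{Ky(\ell)^2}\ell+K\omega_j^2L^2\ell^{2H-1},\tag{3.16}$$
where $\kappa(\ell)=(1+K/L)\min(K,e^{K\lambda_j\ell})\ge1$.

There are $O(L)$ dyadic lengths in $[h,h_j]$. The numbers $\lambda_j\ell$ that are at most one have bounded sum, and only $O(\log\omega_j)$ of them exceed one. Hence $\prod_\ell\kappa(\ell)\le\omega_j^K$. Moreover, $\sum_\ell\ell^{-1}\le2/h$ and $L^2\sum_\ell\ell^{2H-1}\le K\epsilon_{j-1}^2/h$.

As long as $x+3y\le1/L$ at all shorter lengths, (3.16), (3.6), (3.7) and (3.3) therefore give
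$$y(\ell)\le\omega_j^K\epsilon_{j-1},\qquad x(\ell)\le\omega_j^K\,\frac\ell h\big(x(h)+\epsilon_{j-1}^2\big)\le\omega_j^K\omega_{j-1}^{-c}\,\lambda_j\ell.$$
Both bounds are $o(1/L)$, because $\lambda_j\ell\le\omega_j$. Induction on $\ell$ completes the proof. ∎

## 4 Proof of the Lyapunov exponent asymptotics

We now prove Theorem 2.6. Let $\bar\mu_j=\int\operatorname{tr}D_j\,d\pi$ and $d=k-j+1$. Since $\lambda_{j+1}=o(\lambda_j)$, it suffices to show that
$$\gamma_j+\dots+\gamma_k=-\lim_{n\to\infty}\frac1n\,\mathbb E\log\|\wedge^d\Phi_{n,0}\|=\lambda_j\big(\bar\mu_j+o(1)\big).\tag{4.1}$$
For $j=1$ this is Liouville's formula, so let $j\ge2$. The following lemma is proved at the end of the section.

**Lemma 4.1.** *Let $\mathcal I=[s-1/C_\alpha,s]\subset[0,\infty)$. Let $\xi,\eta$ be unit vectors in $\wedge^d\mathbb R^k$ that are measurable functions of the path $X$ outside the interior of $\mathcal I$. Then, for $C_\alpha\ge1$ and $n\ge1$,*
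$$\mathbb P\Big(\big|\big\langle\eta,(\wedge^d\Phi_{s,s-1/C_\alpha})\xi\big\rangle\big|\le e^{-n}\Big)\le KC_\alpha^{2H}/n+Ke^{-cC_\alpha^{2H}}.$$

Apply Section 3 to each interval $[i,i+1]$, with the gap $p=1$. By periodicity its constants are now deterministic. By Lemma A.2, each interval is regular except with probability $Ke^{-cL^2}$. Submultiplicativity and (3.9) give the lower bound in (4.1).

For the upper bound, fix a unit vector $\xi_0$ and let $\xi_t$ be the normalization of $(\wedge^d\Phi_{t,0})\xi_0$. The loss $-\log|(\wedge^d\Phi_{i+1,i})\xi_i|$ is always at most $KC_\alpha$. If $[i,i+1]$ is regular and $\xi_i$ has slope at most one, then (3.10) bounds the loss by
$$\lambda_j\Big(\int_i^{i+1}\operatorname{tr}D_j(X_t)\,dt+K/L\Big)+K.$$
With $n=\lceil C_\alpha^3\rceil$, it is therefore enough to prove
$$\mathbb P\big(\operatorname{slope}(\xi_i)>1\big)\le KC_\alpha^{-2}\qquad\text{for all integers }i>n.\tag{4.2}$$

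Put $s=i-n$ and $F=\wedge^d\Phi_{i,s}$. Let $s_1\ge s_2$ be the two largest singular values of $F$. Choose top left and right singular vectors $\zeta,\eta$ measurably, so that $\|F-s_1\zeta\eta^\top\|\le s_2$.

Suppose all unit intervals in $[s,i]$ are regular, and let $e$ be a unit vector of slope zero at time $s$. By (3.8) and (3.10), $Fe$ has slope $O(1/L)$ and
$$s_1\ge|Fe|\ge\prod_l(q_l-K/L),\qquad s_1s_2=\|\wedge^2F\|\le\prod_l\big((1-c)q_l^2+K/L\big).$$
The products have at least $\lambda_jn$ factors, so $s_2\le e^{-3n}|Fe|$ for large $C_\alpha$. Hence the lines through $Fe$ and $\zeta$ make an angle $O(e^{-3n})$.

If also $|\langle\eta,\xi_s\rangle|>e^{-n}$, the lines through $F\xi_s$ and $\zeta$ make an angle $O(e^{-2n})$. Then $\xi_i$ has slope less than one.

Apply Lemma 4.1 with $\xi=\xi_{s-1/C_\alpha}$. Since $\Phi$ is a contraction, the lemma also bounds $\mathbb P(|\langle\eta,\xi_s\rangle|\le e^{-n})$. The probability in (4.2) is thus at most
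$$Kne^{-cL^2}+KC_\alpha^{2H}/n+Ke^{-cC_\alpha^{2H}}\le KC_\alpha^{-2}.$$
This proves Theorem 2.6. ∎

### 4.1 Proof of Lemma 4.1

For bounded measurable $w:[0,1]\to\mathbb R$, let $G(w)$ be the $d$-th exterior power of the time-one fundamental solution of $\dot Y=-M(w)Y$. The matrix in the lemma is $G(w)$ with $w(u)=X_{s-(1-u)/C_\alpha}$.

*Step 1: controllability.* We claim that for every $x$ and all unit $\xi,\eta$ there is $\chi\in C_c^\infty(0,1)$ with $\langle\eta,G(x+\chi)\xi\rangle\ne0$. Otherwise, approximating step functions gives
$$\big\langle\eta,\wedge^d\big(e^{-t_1M(y_1)}\cdots e^{-t_pM(y_p)}\big)\xi\big\rangle=0\tag{4.3}$$
for all $y_i$ and all positive $t_i$ with sum one. By analyticity, (4.3) holds for all real $t_i$ with sum one.

The matrices $M(y)$ generate $\mathfrak{gl}_k$ as a Lie algebra. Indeed, Condition 2.2 provides nearby points at which the vectors $v_i=\varphi(y_i)$ form a basis and are pairwise non-orthogonal. For $i\ne l$, the commutator of $v_iv_i^\top$ and $v_lv_l^\top$ generates the rotations of the plane spanned by $v_i,v_l$. Together with $v_iv_i^\top$, it generates all endomorphisms of that plane, including $v_iv_l^\top$.

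The matrices $e^{tM(y)}$ therefore generate $GL_k^+$. Every element of the commutator subgroup $SL_k$ is a product of them with total time zero. So (4.3) makes $\eta$ orthogonal to the $SL_k$-orbit of $(\wedge^de^{-M(x)})\xi$. This contradicts the irreducibility of $\wedge^d\mathbb R^k$.

*Step 2: a random shift.* The map $G$ is Lipschitz in the supremum norm. By periodicity and compactness, there are $\delta>0$, finitely many $\chi_i\in C_c^\infty(0,1)$ and a measurable choice $i=i(x,\xi,\eta)$ such that
$$|\langle\eta,G(w+\chi_i)\xi\rangle|\ge\delta\qquad\text{whenever }\|w-x\|_\infty\le2\delta.$$
The function $z\mapsto\langle\eta,G(w+z\chi_i)\xi\rangle$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$.

We use the following consequence of Cartan's estimate [14, Lecture 11]. If such a function has modulus at least $\delta$ at $z=1$, then the subset of $[0,1]$ where its modulus is at most $e^{-n}$ has measure at most $Ke^{-cn}$.

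Let $\mathcal E_i$ be the set of paths for which
$$i(w(0),\xi,\eta)=i,\qquad\|w-w(0)\|_\infty\le\delta,\qquad|\langle\eta,G(w)\xi\rangle|\le e^{-n}.$$
Let $\tilde\chi$ be $\chi_i$ rescaled in time to $\mathcal I$. Adding $z\tilde\chi$ to $X$ does not change $w(0)$, $\xi$ or $\eta$. For $0\le z\le\min(1,\delta/\|\chi_i\|_\infty)$, the event $X+z\tilde\chi\in\mathcal E_i$ forces $\|w-w(0)\|_\infty\le2\delta$. By Fubini's theorem, some deterministic $z$ in this range satisfies
$$\mathbb P(X+z\tilde\chi\in\mathcal E_i)\le Ke^{-cn}.\tag{4.4}$$

*Step 3: removing the shift.* The process $X-z\tilde\chi$ solves (1.1) with $B$ replaced by $B+\int b\,dt$, where
$$\sigma b=f^*(X)-f^*(X-z\tilde\chi)-z\tilde\chi',\qquad|b|\le KC_\alpha\mathbf 1_{\mathcal I}.$$
This noise is the Mandelbrot–Van Ness integral of $\mathcal W+\int\hat b\,dt$, where $\hat b_t$ is a constant multiple of $\int_0^t(t-u)^{-H-1/2}b_u\,du$. The process $\hat b$ is adapted, and
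$$|\hat b_t|\le KC_\alpha^{H+1/2}(1+C_\alpha|t-s|)^{-H-1/2},\qquad\text{so}\qquad\int_0^\infty\hat b_t^2\,dt\le KC_\alpha^{2H}.$$

The law of a Brownian motion with adapted drift $\hat b$ has relative entropy at most $\frac12\mathbb E\int\hat b^2dt$ with respect to Wiener measure [13, Proposition 1]. Apply this conditionally on $X_0$ and the past of $\mathcal W$. Measurable maps do not increase relative entropy. Hence the law of $X-z\tilde\chi$ has relative entropy at most $KC_\alpha^{2H}$ with respect to that of $X$. By translation, the same holds for the law of $X$ with respect to that of $X+z\tilde\chi$.

The entropy inequality for a single event gives
$$\mathbb P(X\in\mathcal E_i)\,\log\frac1{\mathbb P(X+z\tilde\chi\in\mathcal E_i)}\le KC_\alpha^{2H}+\log2.$$
By (4.4), $\mathbb P(X\in\mathcal E_i)\le KC_\alpha^{2H}/n$. Finally, self-similarity and Fernique's theorem give $\mathbb P(\|w-w(0)\|_\infty>\delta)\le Ke^{-cC_\alpha^{2H}}$. Summing over $i$ completes the proof. ∎

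## 5 Proofs in the Brownian and smoother cases

In this section $P=P_2$ and $Q=\Pi_1$. Equation (1.3) gives the energy identity
$$\Phi_{T,0}^\top\Phi_{T,0}+2\int_0^T\alpha_t\,\Phi_{t,0}^\top M(X_t)\Phi_{t,0}\,dt=I.\tag{5.1}$$

*Proof of Theorem 2.7.* The path $X$ is Hölder continuous of every order $H'<H$. For $0\le t-s\le1/C_\alpha$, Duhamel's formula gives
$$Q(t)\Phi_{t,s}=e^{-\alpha_s(t-s)M(X_s)}Q(s)+O(C_\alpha^{-H'}).$$
Iterating, with constants that depend on the path,
$$|Q(t)\Phi_{t,0}v|\le e^{-cC_\alpha t}|Q(0)v|+KC_\alpha^{-H'}|v|.\tag{5.2}$$
For unit $v\in\ker M(X_0)$, (5.1) and (5.2) give $|\Phi_{T,0}v|^2\ge1-KC_\alpha^{1-2H'}$. This kernel has dimension $k-k_1$, so the min–max principle proves part 1.

Now let $H=1/2$ and $Z_t=P(t)\Phi_{t,0}$. Since $PM=0$,
$$dZ_t=dP(t)\,Z_t+dP(t)\,Q(t)\Phi_{t,0}.$$
Stop at the exit time $\tau$ of $X$ from a fixed ball. By (5.1), $\int_0^{T\wedge\tau}\|Q(t)\Phi_{t,0}\|^2dt\le K/C_\alpha$. Doob's and Gronwall's inequalities give
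$$\mathbb E\sup_{t\le T\wedge\tau}\|Z_t-U_t\|^2\le K/C_\alpha.$$
This is summable along $C_\alpha=n^2$. Letting the ball grow and using (5.2), we find that $\Phi_{T,0}\to U_T$ almost surely along this sequence.

To fill in the other values of $C_\alpha$, note that
$$\frac{\partial\Phi_{T,0}}{\partial\log C_\alpha}=-\int_0^T\Phi_{T,t}\,\alpha_tM(X_t)\,\Phi_{t,0}\,dt.$$
By the Cauchy–Schwarz inequality, (5.1) and its time reversal, this has norm at most $1/2$. Convergence along all real $C_\alpha$ follows.

The limit satisfies $U_t=P(t)U_tP(0)$. Itô's formula for $P^2=P$ and Lemma A.1 give
$$P\,dP\,P=-P\,d[P,P]\,P=-\sum_\nu N_{1,\nu}^\top N_{1,\nu}\,dt=-2D_2\,dt.$$
Consequently $d(U^\top U)=-2U^\top D_2U\,dt$. Let $G$ be the restriction of $U^\top U$ to $\ker M(X_0)$. While $G$ is invertible we have $UG^{-1}U^\top=P$, so $\frac d{dt}\log\det G=-2\operatorname{tr}D_2$. Thus $G$ stays invertible, and the product formula follows.

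Finally, suppose $|U_Tv|=|v|$ for some $v\in\ker M(X_0)$, and put $w_t=U_tv$. Then $\Pi_1w\equiv\Pi_2w\equiv0$, and so $(\partial_\nu P)w\equiv0$. Assume that $\Pi_aw\equiv0$ for all $a\le j$, where $2\le j<r$. Then
$$0=[\Pi_jw]_T=\int_0^T\sum_\nu|N_{j,\nu}w_t|^2\,dt.$$
This identity holds simultaneously for all $v$, because quadratic variation is a quadratic form in $v$. Lemma A.1 gives $\Pi_{j+1}w\equiv0$. By induction $v=0$, so all singular values of $U_T$ are less than one. ∎

*Proof of Theorem 2.8.* Let $|v|=1$ and $Y_t=\Phi_{t,0}v$. Let $\tau$ be the exit time of $X$ from the ball of radius $\delta$ around $X_0$. Before $\tau$,
$$\frac d{dt}\big(|P(0)Y_t|^2-|Q(0)Y_t|^2\big)\ge2\alpha_t\big(c|Q(0)Y_t|^2-K\delta|Y_t|^2\big).$$
Choose $\delta$ so small that the right side is nonnegative whenever $|Q(0)Y_t|\ge|P(0)Y_t|$. This choice does not involve $\alpha$. Then $|P(0)Y_t|\ge|Q(0)Y_t|$ up to time $\tau$. After decreasing $\delta$, we get
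$$\zeta_t:=|P(t)Y_t|^2\ge|Y_t|^2/4,\qquad t\le\tau.$$

Since $PM=0$, we have $d\zeta_t=Y_t^\top dP(t)\,Y_t$. Its drift and diffusion coefficients are therefore bounded by $K\zeta_t$ before $\tau$, whatever $\alpha$ is.

Put $\chi_t=1-|X_t-X_0|^2/\delta^2$. The quadratic variation of $\chi$ grows at rate at least $c(1-\chi_t)$. The drift of $\chi_t^2\zeta_t$ is thus at least
$$\big(c(1-\chi_t)-K\chi_t\big)\zeta_t\ge-K'\chi_t^2\zeta_t.$$
Hence $e^{K't}\chi_t^2\zeta_t$, stopped at $\tau$, is a bounded submartingale on $[0,T]$. It starts at one and vanishes at $\tau$. Therefore $\mathbb E|Y_T|^2\ge\mathbb E[\zeta_T;\tau>T]\ge e^{-K'T}$. ∎

## 6 Convergence Analysis and Insights

The recursion (2.1) has a simple interpretation. A direction that relaxes at rate $\lambda$ lags behind the data by a distance of order $\lambda^{-H}$. Correcting this lag drains the next direction at rate $\lambda\cdot\lambda^{-2H}$. If $H<1/2$ the new rate is again large, and the mechanism repeats. Brownian motion is the critical case, in which the new rate does not depend on $\lambda$.

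For $m=1$ the constants are easy to compute. Let $G_j$ be the Gram determinant of $\varphi,\varphi',\dots,\varphi^{(j-1)}$, with $G_0=1$. Then $d_j=\operatorname{tr}D_j$ satisfies
$$d_1=\frac{G_1}{\sigma^2},\qquad d_{j+1}=c_H\,\sigma^2\,\frac{G_{j+1}G_{j-1}}{G_j^2}\,d_j^{\,1-2H}.$$
We take $\sigma=1$ in the two examples below.

For the Ornstein–Uhlenbeck model $f(x,\theta)=\theta_1+\theta_2x$, we find $d_2=c_H(1+x^2)^{-1-2H}$. With Brownian data,
$$\lim_{C_\alpha\to\infty}\|\Phi_{T,0}\|=\exp\Big(-\frac12\int_0^T\frac{dt}{(1+X_t^2)^2}\Big)\ge e^{-T/2},$$
whereas averaged descent would give the limit zero.

For $\varphi(x)=(2^{-1/2},\cos x,\sin x)^\top$, the $d_j$ are constant. Under the conditions of Theorem 2.6, the slowest rate satisfies
$$\gamma_3(C_\alpha)\sim\tfrac13\,c_H^{\,2-2H}\big(\tfrac23\big)^{2H(1-2H)}\,C_\alpha^{(1-2H)^2},$$
independently of the true drift.

Theorem 2.8 also gives a burn-in time that no tuning can remove. Compare the runs started at $\theta^*\pm Rv$, for any target $\theta^*$ and unit $v\in\ker M(X_0)$. For every learning rate chosen from the past data alone,
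$$\sup_{|\theta_0-\theta^*|\le R}\mathbb E|\theta_T-\theta^*|^2\ge R^2e^{-KT}.$$

All of these results concern the dependence on the initial condition. The statistical fluctuations form a separate part of the error, and we do not determine their rate under fractional noise.

## 7 Conclusion

For affine models, the roughness of the data determines what a large learning rate can achieve in SGDCT. Outside the directly observed directions, forgetting vanishes for $H>1/2$ and saturates for $H=1/2$. For $H<1/2$, the directions first revealed by derivatives of order $n$ of the features are forgotten at rate $C_\alpha^{(1-2H)^n}$. We have not treated models that are nonlinear in $\theta$, or Lyapunov exponents beyond the scalar periodic case.

## A Preliminary Estimates

### A.1 The spaces $V_j$

**Lemma A.1.** *Assume Condition 2.2.*

1. *On every ball, $\|\Pi_a(x)\Pi_b(y)\|\le K|x-y|^{|a-b|}$.*
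2. *$(\partial_\nu\Pi_j)P_{j+1}=N_{j,\nu}$.*
3. *If $v=\Pi_{j+1}v$ and $N_{j,\nu}v=0$ for all $\nu$, then $v=0$.*

*Consequently each $D_j$ is smooth and positive definite on the range of $\Pi_j$.*

*Proof.* The projections are smooth because the ranks are constant.

For part 1 we may assume $a>b$. A unit vector in $V_b(y)$ is a combination, with locally bounded coefficients, of columns of derivatives of $\varphi$ at $y$ of order at most $b-1$. Expand these around $x$ to order $a-b-1$. The Taylor polynomial lies in $V_{a-1}(x)$, which $\Pi_a(x)$ annihilates. The remainder is $O(|x-y|^{a-b})$.

Part 1 gives $(\partial_\nu\Pi_j)\Pi_b=0$ for $b\ge j+2$. Differentiating $\Pi_j^2=\Pi_j$ gives $(\partial_\nu\Pi_j)\Pi_{j+1}=N_{j,\nu}$. This proves part 2.

For part 3, let $w(x)$ be a column of a derivative of $\varphi$ of order $j-1$. Differentiating $w=\sum_{a\le j}\Pi_aw$ gives $v^\top\partial_\nu w=(N_{j,\nu}v)^\top w=0$. Since $\sigma$ is invertible, $v$ is orthogonal to $V_{j+1}$, and so $v=0$.

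The last assertion follows from (2.1) by induction. ∎

### A.2 Regularity of fractional Brownian paths

**Lemma A.2.** *Let $H<1/2$ and $n\ge1$. Outside an event of probability at most $Ke^{-cn^2}$, the path is regular for all $C_\alpha\in[e^n,e^{n+1}]$.*

*Proof.* We first show that, for $h=t-s$ and $\mu h\ge1$,
$$\big\|J^{\nu\nu'}_{s,t}(\mu)-\delta_{\nu\nu'}c_H\mu^{1-2H}h\big\|_{L^2}\le K\mu^{-2H}(\mu h)^{H+1/2}.\tag{A.1}$$
By self-similarity and stationarity of increments, we may take $\mu=1$, $s=0$ and $t=h\ge1$.

Put $z_u=\int_0^ue^{-(u-v)}B_v\,dv$ and $y=B-z=\dot z$. Then $y_u=\bar y_u-e^{-u}\bar y_0$, where $\bar y$ is the stationary fractional Ornstein–Uhlenbeck process [5]. Each component of $\bar y$ has variance $H\Gamma(2H)=c_H$. Integration by parts gives
$$J^{\nu\nu'}=-\int_0^hz^{\nu'}_u\,dB^\nu_u,\qquad J^{\nu\nu}=\int_0^h(y^\nu_u)^2du+\tfrac12\big((y^\nu_h)^2-(B^\nu_h)^2\big).$$
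Thus $\mathbb EJ^{\nu\nu'}=\delta_{\nu\nu'}c_Hh+O(h^{2H})$.

For $\nu\ne\nu'$, condition on $B^{\nu'}$ and use the Wiener integral isometry [3],
$$\mathbb E\Big(\int\zeta\,dB^\nu\Big)^2=\frac{H(1-2H)}2\iint_{\mathbb R^2}|\zeta_u-\zeta_v|^2|u-v|^{2H-2}\,du\,dv,$$
with $\zeta=z^{\nu'}\mathbf 1_{[0,h]}$. On $[0,h]$ we have
$$\mathbb E|z_u|^2\le Kh^{2H},\qquad\mathbb E|z_u-z_v|^2\le Kh^{2H}\min(1,|u-v|^2).$$
The square $[0,h]^2$ contributes $O(h^{1+2H})$ and its complement contributes $O(h^{4H})$.

By Wick's formula, the variance of a Gaussian quadratic form is at most twice the second moment of the same form evaluated on two independent copies. This covers $\nu=\nu'$ and proves (A.1).

There are at most $Ke^{2n}$ relevant dyadic intervals. By Fernique's theorem, (3.1) with $n$ in place of $L$ fails on any one of them with probability at most $Ke^{-cn^2}$.

A random variable $Z$ in the sum of the Wiener chaoses of order at most two satisfies $\mathbb P(|Z|>x\|Z\|_{L^2})\le Ke^{-cx}$ [10, Theorem 6.7]. Take a grid of values of $\mu\in[h^{-1},e^{2n+2}]$ with mesh $e^{-5n}$. By (A.1) and a union bound, (3.2) holds at all grid points with $n^2/2$ in place of $L^2$, except with probability $Ke^{-cn^2}$.

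On the event (3.1), the expression inside the absolute value in (3.2) has $\mu$-derivative $O(n^2)$. The right side of (3.2) is at least $n^2e^{-2n-2}$. For large $n$ the bound therefore extends from the grid to all $\mu$. ∎

## References

[1] B. D. O. Anderson. Exponential stability of linear equations arising in adaptive identification. *IEEE Trans. Automat. Control* 22, 1977.

[2] J. E. Avron, M. Fraas, G. M. Graf and P. Grech. Adiabatic theorems for generators of contracting evolutions. *Comm. Math. Phys.* 314, 2012.

[3] X. Bardina and M. Jolis. Multiple fractional integral with Hurst parameter less than 1/2. *Stochastic Process. Appl.* 116, 2006.

[4] S. Bourguin, S. S. Dhama and K. Spiliopoulos. Quantitative fluctuation analysis for continuous-time stochastic gradient descent via Malliavin calculus. arXiv:2603.07149, 2026.

[5] P. Cheridito, H. Kawaguchi and M. Maejima. Fractional Ornstein–Uhlenbeck processes. *Electron. J. Probab.* 8, 2003.

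[6] Y. Chitour, P. Mason and D. Prandi. Worst exponential decay rate for degenerate gradient flows subject to persistent excitation. arXiv:2006.02935, 2020.

[7] K. D. Elworthy, Y. Le Jan and X.-M. Li. *On the Geometry of Diffusion Operators and Stochastic Flows*. Springer, 1999.

[8] D. Feyel, A. de La Pradelle and G. Mokobodzki. A non-commutative sewing lemma. *Electron. Commun. Probab.* 13, 2008.

[9] M. Hairer. Ergodicity of stochastic differential equations driven by fractional Brownian motion. *Ann. Probab.* 33, 2005.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] A. G. Kofman, G. Kurizki and T. Opatrný. Zeno and anti-Zeno effects for photon polarization dephasing. arXiv:quant-ph/0011077, 2000.

[12] J. F. C. Kingman. Subadditive ergodic theory. *Ann. Probab.* 1, 1973.

[13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

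[14] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[15] B. B. Mandelbrot and J. W. Van Ness. Fractional Brownian motions, fractional noises and applications. *SIAM Rev.* 10, 1968.

[16] J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time. *SIAM J. Financial Math.* 8, 2017.

[17] J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time: a central limit theorem. *Stochastic Systems* 10, 2020.

[18] M. M. Sondhi and D. Mitra. New results on the performance of a well-known class of adaptive filters. *Proc. IEEE* 64, 1976.
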